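\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Neyman--Pearson Proof of the Power Loss Theorem\\
for Sequential Tests in Curved Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Kumon, Takemura and Takeuchi (2014) on the efficiency, up to third order, of sequential tests in a multidimensional curved exponential family. Each test is compared with the Neyman--Pearson test against a spherical mixture of alternatives. Its power loss is then proportional to the variance of a polynomial, which is read off from one Taylor expansion of the likelihood. The loss coefficients come out in closed form, and this corrects the printed ones in dimension three and higher. The regularity left implicit in the original argument is stated, and is verified for first-passage rules, including those for the von Mises--Fisher and hyperboloid models.
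\end{abstract}

\section{INTRODUCTION}

A sample size that depends on the data can compensate for fluctuations in the observed information. Takeuchi and Akahira (1988) and Akahira and Takeuchi (1989) used this to remove the curvature term from the variance of a scalar estimator. Okamoto, Amari and Takeuchi (1991) treated vector parameters by regarding a stopping rule as a conformal transformation, and Kumon, Takemura and Takeuchi (2011) developed the resulting geometry.

Kumon, Takemura and Takeuchi (2014), cited below as KTT, carried this theory over to testing. Their main result, Theorem 6.1, characterizes the efficient sequential tests and splits their third-order power loss into three squared curvatures. It concludes that in a totally umbilic model the loss can be made zero at every distance from the hypothesis. Their proof, the only one we know, follows Kumon and Amari (1983) and Amari (1985, Chapter 6). It takes a third-order Edgeworth expansion of the stopped estimator, solves the level condition, and integrates tensorial Hermite polynomials of degree up to six over a ball. The calculations are long and are given there in outline.

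This article avoids them. The average power over a sphere, a criterion going back to Wald (1943), is the power against a single mixture. An efficient test disagrees with the best test against that mixture only in a shell of width $N^{-1/2}$, where $N$ is the typical sample size, and each disagreement costs about $N^{-1/2}$. The loss of order $N^{-1}$ is therefore determined by the \emph{leading} normal approximation. This idea is due to Bickel, Chibisov and van Zwet (1981), and the expression of a deficiency as a conditional variance is due to Chibisov (1985); see also Bening (2000). We prove the version we need. What is added here is its application to the stopped spherical mixture, where the three curvatures appear as three orthogonal components of one random variable. No result of KTT is used.

Our statement differs from the printed one in two respects, and both are necessary. First, KTT take the validity of their expansions for granted. We state the much smaller amount of regularity that we use, prove it for first-passage rules, and show that the theorem can fail without it. Second, their loss coefficients agree with ours for a two-dimensional parameter but need correction in higher dimensions.

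Section 2 fixes the setting and quotes two classical facts as propositions. Section 3 expands the likelihood ratio, Section 4 expresses the loss as a variance, and Section 5 deduces the theorem. Section 6 contains examples and Section 7 a discussion. Appendix A verifies the regularity conditions, and Appendix B compares the coefficients.

\section{PRELIMINARIES}

\subsection{Curved exponential family and gauge function}

Let $X_1,X_2,\dots\in\mathbb R^d$ be independent with density $\exp\{\theta(u)\cdot x-\psi(\theta(u))\}$, where $u$ has dimension $m$ and $2\le m<d$. The model is smoothly imbedded in a regular minimal exponential family with expectation parameter $\eta$ and covariance $g_{ij}$. We test $u=u_0$. After affine changes of variables,
\[
u_0=0,\qquad \theta(u)=(u,0)+O(|u|^2),\qquad \psi(\theta)=\tfrac12|\theta|^2+O(|\theta|^3).
\]
Indices $a,b$ run over the first $m$ coordinates and $\kappa,\lambda$ over the others. Repeated indices are summed. Tensors without an argument are evaluated at the origin, where the metric $g$ is the identity. The symbols $P$ and $E$ refer to the null hypothesis.

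The exponential curvature, its mean and its trace-free part are
\[
H_{ab\kappa}=\partial_a\partial_b\theta^\kappa,\qquad
H_\kappa=\frac1m g^{ab}H_{ab\kappa},\qquad
K_{ab\kappa}=H_{ab\kappa}-g_{ab}H_\kappa .
\]
The model is \emph{totally $e$-umbilic} if the trace-free part vanishes at every point.

Sampling ends at a finite stopping time $\tau\approx K\nu(\bar X_\tau)$. Here $\bar X_n$ is the sample mean, $K\to\infty$, and the \emph{gauge function} $\nu>0$ is smooth near $0$. Put
\[
N=K\nu(0),\qquad \delta=N^{-1/2},\qquad \ell=N^{1/10},\qquad \sigma=\nabla\log\nu(0),
\]
\[
\tilde H_{ab\kappa}=H_{ab\kappa}-g_{ab}\sigma_\kappa,\qquad
\tilde H_\kappa=H_\kappa-\sigma_\kappa,\qquad
\kappa^2=\sum K_{ab\kappa}^2,\qquad
\tilde\gamma^2=m\sum\tilde H_\kappa^2 .
\]

\subsection{Tests and their powers}

An \emph{ancillary family} $A$ is given by smooth local coordinates $\eta(u,v)$, independent of $K$, with $\eta(u,0)=\eta(u)$. We normalize $v$ so that $(\partial_\kappa\eta_\lambda)$ is the identity at the origin, and define $(\hat u,\hat v)$ by $\bar X_\tau=\eta(\hat u,\hat v)$. A test is associated with $A$ if its decision depends only on $\hat u$. Outside the chart the decision is arbitrary.

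Let $g_{a\kappa}(u)=\partial_a\theta(u)\cdot\partial_\kappa\eta(u,0)$. We call $A$ \emph{orthogonal} if $g_{a\kappa}(0)=0$, or equivalently if $g_{a\kappa}(u)=O(K^{-1/2})$ for $u=O(K^{-1/2})$. For such a family put
\begin{equation}\label{eq:Q}
Q_{ba\kappa}=\partial_bg_{a\kappa}=H_{ab\kappa}+\partial_b\partial_\kappa\eta_a,\qquad
H^A_{\kappa\lambda a}=\partial_\kappa\partial_\lambda\eta_a,\qquad
H_A^2=\sum(H^A_{\kappa\lambda a})^2 .
\end{equation}
It is \emph{mixture flat} if $H_A^2=0$. By \eqref{eq:Q}, every value of $Q$ is attained by a mixture flat family.

Fix $\alpha\in(0,1)$ and let $c_0^2$ be the upper $\alpha$ point of the $\chi^2_m$ distribution. As in (6.3) of KTT, the higher-order theory concerns the tests $\mathcal T_A$, for orthogonal $A$, which reject when
\begin{equation}\label{eq:test}
T=|Y|\ge c_N=c_0+\tilde\epsilon,\qquad Y=\sqrt N\,\hat u+\tfrac12\delta B(\hat u).
\end{equation}
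The constant $\tilde\epsilon$ adjusts the size. The bias correction $B^a$ is their $\tilde\Gamma^{(-1)a}_{\beta\gamma}g^{\beta\gamma}$, which in the expectation coordinates reads
\begin{equation}\label{eq:bias}
B^a(u)=g_{ij}\,(2\,\partial^i\log\nu\;\partial^ju^a-\partial^i\partial^ju^a)\big|_{\eta(u)},
\qquad \partial^i=\partial/\partial\eta_i .
\end{equation}
We write $\omega=Y/T$ and $V=\sqrt N\,\hat v$. The test is a \emph{$(k_1,k_2)$-test} if the symmetric part of $Q$ is
$Q_{(ab)\kappa}=k_1K_{ab\kappa}+k_2g_{ab}\tilde H_\kappa$.

Fix $s>0$, and let $\langle\cdot\rangle$ denote the average over the sphere $|t|=s$ in $\mathbb R^m$. The \emph{average power} of a test is the average of its powers at $u=\delta t$. For $\mathcal T_A$ it is denoted by $P_A(s)$. For a given stopping rule, and tests of size $\alpha+o(N^{-1})$, the \emph{third-order power loss} is
\[
\Delta P_A(s)=\sup_{A'}\ \lim_{K\to\infty}N\{P_{A'}(s)-P_A(s)\}.
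\]
When the powers have expansions in $N^{-1/2}$, this is the gap between the third-order power of $\mathcal T_A$ and its envelope over the class \eqref{eq:test}.

Stopping does not change the form of the likelihood. The average power of a test $\phi$ is therefore $E[L\phi]$, where
\begin{equation}\label{eq:L}
L=\langle e^{l(t)}\rangle,\qquad l(t)=\tau\{\theta(\delta t)\cdot\bar X_\tau-\psi(\theta(\delta t))\}.
\end{equation}

\begin{proposition}[Neyman--Pearson lemma]\label{prop:NP}
The largest average power among all tests of size $\alpha$ based on the stopped sample is
\[
P_N^*(s,\alpha)=\min_{k\in\mathbb R}\{k\alpha+E(L-k)_+\}.
\]
\end{proposition}

As a function of $\alpha$ this is concave with values in $[0,1]$. Hence it is locally Lipschitz on $(0,1)$, uniformly in $N$.

\subsection{Stopping rules}

A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$, and an event is negligible if its null probability is. Let $\varphi$ be the standard normal density in any dimension, $\chi_m$ the density of the length of a standard normal $m$-vector, and $d\omega$ the uniform probability on the unit sphere. We consider three conditions, the last two for each orthogonal $A$.

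\begin{itemize}
\item[(R1)] Outside a negligible event, $\bar X_\tau=O(\delta\ell)$ and $\tau=K\nu(\bar X_\tau)+O(\ell)$.
\item[(R2)] Up to a negligible error in total variation, $(T,\omega,V)$ has a density $p_N(r,\omega,v)$. It is at most $C(1+|v|)^{-d-4}$ for $r$ near $c_0$, and $p_N(r,\cdot,\cdot)\to\chi_m(c_0)\varphi(v)$ weakly as $N\to\infty$ and $r\to c_0$.
\item[(R3)] Up to $O(N^{-1})$ in total variation, $Y$ has a density $\varphi(y)\{1+\delta p(y)\}$ for some odd polynomial $p$.
\end{itemize}

Condition (R1) is the stopping condition (6.1) of KTT, supplied with a tail bound. Conditions (R2) and (R3) are weak forms of the first one and two terms of the expansions in their Appendix 3. Because of the bound in (R2), its weak convergence holds against all measurable functions of at most quartic growth. Condition (R3) serves only to bound $\tilde\epsilon$.

Under (R1), a negligible event $F$ of the stopped sample also has negligible $E[L;F]$. Indeed, $F\cup\{\tau>2N\}$ is decided by the first $\lfloor2N\rfloor$ observations. Their likelihood ratio at $\theta=O(\delta)$ has second moment $\exp[\lfloor2N\rfloor\{\psi(2\theta)-2\psi(\theta)\}]=O(1)$, and the Cauchy--Schwarz inequality applies. We discard such events from now on.

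A \emph{first-passage rule} is
\begin{equation}\label{eq:fp}
\tau=\min\{n\ge n_0:\ n\ge b(\bar X_n)\},\qquad b=K\nu+c,
\end{equation}
where $c$ is smooth near $0$ and $\sqrt N\le n_0\le N/2$. It may be truncated at any time after $2N$. It is \emph{randomly rounded} if one independent uniform variable on $[0,1]$ is added to $b$. For these rules we use the usual smoothness assumption:
\begin{itemize}
\item[(S)] For some $k$, the null distribution of $X_1+\dots+X_k$ has a bounded density.
\end{itemize}

Let $P^x$ be the member of the ambient family with mean $x$, and $\Sigma(x)$ its covariance. The next statement follows from the local limit theorem for a fixed sample size with error $O(k^{-1})$, because the first correction term is odd. See Bhattacharya and Ranga Rao (1976, Theorem 19.2), and Barndorff-Nielsen and Cox (1979) for its use over an exponential family.

\begin{proposition}\label{prop:LLT}
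Under (S), for large $k$ the $P^x$-density of $\sum_{i\le k}(X_i-x)$ satisfies
\[
f_k^x(y)=(2\pi k)^{-d/2}|\Sigma(x)|^{-1/2}\{1+O((1+|y|^2)/k)\},
\]
uniformly in $y\in\mathbb R^d$ and in $x$ near $0$.
\end{proposition}

It is needed only for the following result, which is proved in Appendix A.

\begin{theorem}\label{thm:reg}
Under (S), a first-passage rule satisfies (R1). It satisfies (R2) if $\sigma\ne0$, and (R3) if $\sigma_\kappa\ne0$ for some $\kappa$. A randomly rounded rule satisfies all three conditions for every gauge function.
\end{theorem}

\section{AVERAGE LIKELIHOOD RATIO}

Define $\Lambda$ by $\Lambda(|y|)=\langle e^{t\cdot y-s^2/2}\rangle$. It is an average of hyperbolic cosines, so $\Lambda'(r)>0$ for $r>0$. Put
\begin{equation}\label{eq:coef}
\xi(s)=\Lambda'(c_0)\chi_m(c_0),\qquad
K_{2m}(s)=1-\frac{s^2\Lambda(c_0)}{2c_0\Lambda'(c_0)},\qquad
K_{1m}(s)=K_{2m}(s)+\frac m{2c_0^2}.
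\end{equation}

\begin{theorem}\label{thm:LR}
Assume (R1) and let $A$ be orthogonal. Outside a negligible event,
\begin{equation}\label{eq:crude}
\log L=\log\Lambda(T)+O(\delta\ell^2).
\end{equation}
If also $c_0/2\le T\le2c_0$, then
\begin{equation}\label{eq:fine}
L=\Lambda(T)+\delta\Lambda'(c_0)D+O\{\delta|T-c_0|(1+|V|^2)+\delta^2\ell^4\},
\end{equation}
where
\begin{align}
D&=c_0M_{ab\kappa}\omega^a\omega^bV^\kappa
+\tfrac12H^A_{\kappa\lambda a}\omega^a(V^\kappa V^\lambda-g^{\kappa\lambda})+D_0(\omega),\label{eq:D}\\
M_{ab\kappa}&=Q_{(ab)\kappa}-K_{1m}(s)K_{ab\kappa}-K_{2m}(s)g_{ab}\tilde H_\kappa,\nonumber
\end{align}
and $D_0$ is a smooth function that does not depend on $A$.
\end{theorem}

\begin{proof}
Write $\sqrt N\bar X_\tau=(Z,Z')$ with $Z\in\mathbb R^m$. In this proof $\pi,\pi_1,\pi_2$ are polynomials that do not depend on $A$. By \eqref{eq:bias}, the part of $B^a(0)$ that depends on $A$ is $g^{\kappa\lambda}H^A_{\kappa\lambda a}$. Taylor's formula for $\eta(\hat u,\hat v)$ and \eqref{eq:Q} thus give $Z'=V+O(\delta\ell^2)$ and
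\[
Z_a=Y^a+\delta\{(Q_{ba\kappa}-H_{ab\kappa})Y^bV^\kappa
+\tfrac12H^A_{\kappa\lambda a}(V^\kappa V^\lambda-g^{\kappa\lambda})+\pi_{1a}(Y)\}+O(\delta^2\ell^3).
\]
Taylor's formula for $\nu$, $\theta$ and $\psi$ gives
\begin{align*}
\tau/N&=1+\delta(\sigma_aY^a+\sigma_\kappa V^\kappa)+O(\delta^2\ell^2),\\
Nl(t)/\tau&=t\cdot Z-\tfrac12|t|^2
+\delta\{\tfrac12H_{ab\kappa}t^at^bV^\kappa+\pi_2(t,Y)\}+O(\delta^2\ell^2).
\end{align*}
On multiplying, the term $\sigma_\kappa V^\kappa(t\cdot Y-\frac12|t|^2)$ turns both occurrences of $H_{ab\kappa}$ into $\tilde H_{ab\kappa}$:
\begin{equation}\label{eq:l}
\begin{split}
l(t)=t\cdot Y-\tfrac12|t|^2+\delta\Big[&\{(Q_{ba\kappa}-\tilde H_{ab\kappa})t^aY^b
+\tfrac12\tilde H_{ab\kappa}t^at^b\}V^\kappa\\
&+\tfrac12H^A_{\kappa\lambda a}t^a(V^\kappa V^\lambda-g^{\kappa\lambda})+\pi(t,Y)\Big]+O(\delta^2\ell^3).
\end{split}
\end{equation}
The bracket is at most quadratic in $(Y,V)$, which proves \eqref{eq:crude}.

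Now exponentiate and average. Each factor $t^a$ acts on $\Lambda(|y|)$ as $\partial/\partial y^a$. In particular the Laplacian of $\Lambda(|y|)$ is $\Lambda''+(m-1)\Lambda'/r=s^2\Lambda$. At $y=c_0\omega$ the factor $t^a$ therefore yields $\Lambda'(c_0)\omega^a$. The factor $\frac12\tilde H_{ab\kappa}t^at^b$ yields
\[
\tfrac12\Big(\Lambda''-\frac{\Lambda'}{c_0}\Big)K_{ab\kappa}\omega^a\omega^b+\tfrac12s^2\Lambda\tilde H_\kappa
=c_0\Lambda'\{(1-K_{1m})K_{ab\kappa}\omega^a\omega^b+(1-K_{2m})\tilde H_\kappa\}.
\]
Call the contribution of $\pi$ at this point $\Lambda'(c_0)D_0(\omega)$. The contributions add up to $\Lambda'(c_0)D$. Evaluating them at $T\omega$ instead of $c_0\omega$ changes the sum by $O\{|T-c_0|(1+|V|^2)\}$, which proves \eqref{eq:fine}.
\end{proof}

\section{POWER LOSS AS A VARIANCE}

Below, $E_\infty$ and $\Var_\infty$ refer to a uniform $\omega$ and an independent standard normal $V$.

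\begin{theorem}\label{thm:var}
Assume (R1) and (R2). If $\mathcal T_A$ has size $\alpha_N$ and $c_N\to c_0$, then
\[
N\{P_N^*(s,\alpha_N)-P_A(s)\}\ \longrightarrow\ \tfrac12\xi(s)\Var_\infty D .
\]
\end{theorem}

\begin{proof}
For $h\in\mathbb R$ put
\[
k=\Lambda(c_N)+\delta\Lambda'(c_0)h,\qquad x=\frac{T-c_N}\delta,\qquad y=\frac{L-k}{\delta\Lambda'(c_0)} .
\]
Let $\rho(x,y)=y_+-y\one\{x\ge0\}$. This function vanishes when $xy>0$ and is $1$-Lipschitz in $y$, and $\int\rho(x,x+z)\,dx=z^2/2$. By Proposition \ref{prop:NP}, the quantity in the theorem is the minimum of the convex function
\[
F_N(h)=N\{k\alpha_N+E(L-k)_+-E[L;T\ge c_N]\}=\delta^{-1}\Lambda'(c_0)\,E\rho(x,y).
\]

Fix $h$. By \eqref{eq:crude} and $\Lambda'>0$, we have $\rho(x,y)=0$ unless $x=O(\ell^2)$. In that range \eqref{eq:fine} gives
\[
y=x+D-h+o(1)(1+|x|+|V|^2)
\]
with a uniform $o(1)$. Hence $\rho(x,y)$ and $\rho(x,x+D-h)$ both vanish unless $|x|\le C(1+|V|^2)$. They are $O(1+|V|^2)$, and they differ by $o(1)(1+|V|^2)$. Substitute $r=c_N+\delta x$ in (R2). Dominated convergence gives
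\[
F_N(h)\to\Lambda'(c_0)\chi_m(c_0)\,E_\infty\!\int\rho(x,x+D-h)\,dx=\tfrac12\xi(s)E_\infty(D-h)^2 .
\]
When convex functions converge pointwise to a strictly convex quadratic, their minima converge to its minimum.
\end{proof}

\section{SEQUENTIAL TEST IN CURVED EXPONENTIAL FAMILY}

We can now prove Theorem 6.1 of KTT, with its four parts in their original order. In part (i) the family $A$ is arbitrary, and the test rejects when $\sqrt N\hat u\in R_N$. So that it has a first-order power, the sets $R_N$ are assumed to converge to a set $R$, in the sense that $\one_{R_N}\to\one_R$ locally uniformly outside a closed null set.

\begin{theorem}\label{thm:main}
Assume (R1), and in (ii)--(iv) also (R2).

\smallskip\noindent
(i) The first-order envelope power is $P_1^*(s)=\int_{c_0}^\infty\Lambda(r)\chi_m(r)\,dr$, the noncentral $\chi^2$ power. A test of asymptotic size $\alpha$ attains it for all $s$ if and only if $A$ is orthogonal and $R=\{|y|\ge c_0\}$ up to a null set.

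\smallskip\noindent
(ii) Every test $\mathcal T_A$ of size $\alpha+O(K^{-1})$ has $P_A(s)=P_N^*(s,\alpha)+O(K^{-1})$, so all these tests have the same second-order power. Under (R3), $\tilde\epsilon=O(K^{-1})$. If the size is $\alpha+o(K^{-1})$, then up to $o(K^{-1})$ the constant $\tilde\epsilon$ depends on $A$ only through $Q$ and $H^A$.

\smallskip\noindent
(iii) The third-order power loss of a $(k_1,k_2)$-test is
\begin{equation}\label{eq:loss}
\Delta P_A(s)=\kappa^2\xi_{1m}(s)\{k_1-K_{1m}(s)\}^2
+\tilde\gamma^2\xi_{2m}(s)\{k_2-K_{2m}(s)\}^2+H_A^2\,\xi_{0m}(s),
\end{equation}
where $K_{1m}$, $K_{2m}$ and $\xi$ are given by \eqref{eq:coef}, and
\[
\xi_{1m}=\frac{c_0^2\,\xi}{m(m+2)},\qquad \xi_{2m}=\frac{c_0^2\,\xi}{2m},\qquad \xi_{0m}=\frac{\xi}{4m}.
\]
These functions do not depend on the stopping rule.

\smallskip\noindent
(iv) Let $l_n$ be the log likelihood of $n$ observations and $\hat u_n$ the maximum likelihood estimator. For smooth functions $\nu(u)>0$ and $c(u)$ on the model, the rule
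\begin{equation}\label{eq:rule}
\tau=\min\Big\{n\ge n_0:\ -\frac1m g^{ab}(\hat u_n)\,\partial_a\partial_bl_n(\hat u_n)\ge K\nu(\hat u_n)+c(\hat u_n)\Big\}
\end{equation}
is a first-passage rule with $\sigma_\kappa=H_\kappa$, so that $\tilde\gamma^2=0$. A mixture flat $(k_1,k_2)$-test then has
\[
\Delta P_A(s)=\kappa^2\xi_{1m}(s)\{k_1-K_{1m}(s)\}^2 .
\]
In a totally $e$-umbilic model, $\Delta P_A(s)=0$ for all $s$.
\end{theorem}

\begin{proof}
(i) Since $\tau/N\to1$ in probability, the central limit theorem for stopped sums (Anscombe, 1952) shows that $(Z,Z')$ is asymptotically standard normal. By \eqref{eq:L}, $L=\Lambda(|Z|)+o_p(1)$. Both $L$ and its limit have mean one, so $L$ is uniformly integrable. Proposition \ref{prop:NP} with $k=\Lambda(c_0)$ now bounds every limiting power by $P_1^*(s)$.

Further, $\sqrt N\hat u=Z-GZ'+o_p(1)$, where $G=(g_{a\kappa}(0))$. With $(Z,Z')$ standard normal, the limiting power of the test thus falls short of $P_1^*(s)$ by
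\[
E\Big[\{\Lambda(|Z|)-\Lambda(c_0)\}\,\big(\one\{|Z|\ge c_0\}-\one_R(Z-GZ')\big)\Big].
\]
The integrand is nonnegative. The expectation is zero exactly when, for almost every $z'$, the complement of $R$ is, up to a null set, the ball of radius $c_0$ about $-Gz'$. This means that $G=0$ and $R=\{|y|\ge c_0\}$.

\smallskip
(ii) The variable $T$ has limiting density $\chi_m$, so $c_N\to c_0$. The first assertion follows from Theorem \ref{thm:var} and the Lipschitz property of $P_N^*(s,\cdot)$. By (R2), raising the threshold by $z\to0$ lowers the size by $\{\chi_m(c_0)+o(1)\}z$, up to a negligible error. Under (R3), symmetry gives $P(T\ge c_0)=\alpha+O(N^{-1})$, and hence $\tilde\epsilon=O(N^{-1})$.

For the last assertion let $A$ and $A'$ have the same $Q$ and $H^A$. It suffices to show that their sizes at a common threshold differ by $o(N^{-1})$. As a function of $\eta$, the difference $u'-u$ vanishes on the model, and by \eqref{eq:Q} it vanishes to second order at $0$. It therefore equals $f(\eta)+O(|\eta|^4)$, where $f$ is a cubic form with $f(y,0)=0$. By \eqref{eq:bias}, with $\nabla^2$ the Laplacian,
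\[
Y'-Y=\delta^2\{f(Y,V)-\tfrac12\nabla^2f(Y,0)\}+O(\delta^3\ell^4).
\]
For fixed $Y$ and standard normal $V$, the expression in braces has mean zero. Let $D_1$ be its component along $\omega$ at $Y=c_0\omega$. The two tests agree unless $T=c_N+\delta^2x$ with $|x|\le C(1+|V|^3)$. By (R2), $N$ times the difference of their sizes tends to
\[
\chi_m(c_0)E_\infty\!\int(\one\{x+D_1\ge0\}-\one\{x\ge0\})\,dx=\chi_m(c_0)E_\infty D_1=0 .
\]

\smallskip
(iii) The three terms of \eqref{eq:D} are Hermite polynomials in $V$ of degrees $1$, $2$ and $0$, so they are uncorrelated. Thus
\[
\Var_\infty D=c_0^2\sum_\kappa E_\infty(M_{ab\kappa}\omega^a\omega^b)^2+\frac{H_A^2}{2m}+\Var_\infty D_0 .
\]
The last term is common to all families, and the first two vanish for a mixture flat family with $M=0$. By Theorem \ref{thm:var} and the Lipschitz property, $\Delta P_A(s)$ is $\xi(s)/2$ times the sum of the first two terms. For a $(k_1,k_2)$-test,
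\[
M_{ab\kappa}=(k_1-K_{1m})K_{ab\kappa}+(k_2-K_{2m})g_{ab}\tilde H_\kappa .
\]
If $S$ is a trace-free symmetric matrix, then $S_{ab}\omega^a\omega^b$ has mean zero and variance $2\sum S_{ab}^2/\{m(m+2)\}$. This gives \eqref{eq:loss}.

\smallskip
(iv) For $x$ near $0$, let $\hat u=\hat u(x)$ be the maximum likelihood estimator at sample mean $x$. The left side of the inequality in \eqref{eq:rule} is $n\,j(\bar X_n)$, where
\[
j(x)=1-\frac1m g^{ab}(\hat u)\,\partial_a\partial_b\theta(\hat u)\cdot\{x-\eta(\hat u)\}
=1-H_\kappa x_\kappa+O(|x|^2).
\]
So \eqref{eq:rule} is a first-passage rule with gauge function $\nu(\hat u(x))/j(x)$. Since $\hat u^a=x_a+O(|x|^2)$, it has $\sigma_\kappa=H_\kappa$. The remaining assertions follow from \eqref{eq:loss}.
\end{proof}

By Theorem \ref{thm:reg}, under (S) the rule \eqref{eq:rule} satisfies (R1)--(R3) whenever there is a nonzero mean curvature to remove. After random rounding it always does.

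\section{EXAMPLES}

\subsection{von Mises--Fisher and hyperboloid models}

In these models $d=m+1$, the observations lie on the unit sphere or the unit hyperboloid, and the concentration is known. The surface $\theta(u)$ is itself a sphere or a hyperboloid. The isometries fixing $u_0$ act on its tangent space as the full orthogonal group, so $K_{ab\kappa}=0$. The surface has a definite second fundamental form, so $H_\kappa\ne0$.

On its support, the sum of two observations has a density proportional to $e^{\theta\cdot x}|4-\varrho^2|^{(m-2)/2}/\varrho$, where $\varrho$ is the Euclidean or Lorentzian length of $x$. This density is square integrable, so (S) holds with $k=4$. All of Theorem \ref{thm:main} therefore applies to the rule \eqref{eq:rule} with no further assumption, and every mixture flat $(k_1,k_2)$-test is third-order uniformly efficient.

\subsection{An irregular stopping rule}

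Some regularity is needed even for the rule \eqref{eq:rule}. Let $X_1$ be normal with mean $(u,0)$ and identity covariance. Take $\nu=1+|u|^2$, so that $\sigma=0$, and $c=-m$. Let $K\to\infty$ with $n_1=K+c_0^2-m$ an integer. With $Z_n=\sqrt K\hat u_n$, sampling stops as soon as $|Z_n|^2\le c_0^2+n-n_1$.

Outside a negligible event this happens within $O(\ell^2)$ steps of $n_1$, and over that range $|Z_n|^2$ varies by $o(1)$. Hence $|Z_\tau|>c_0$ exactly when both $|Z_{n_1}|$ and $|Z_{n_1+1}|$ exceed $c_0$. One step changes $|Z_n|$ by $\delta$ times an asymptotically standard normal variable, so
\[
P(|Z_\tau|>c_0)=\alpha-\delta\,\chi_m(c_0)/\sqrt{2\pi}+o(\delta).
\]
For the maximum likelihood family, $T=|Z_\tau|\{1+O(K^{-1})\}$. Near $c_0$ the variable $|Z_\tau|$ equals $|Z_{n_1}|$ or $|Z_{n_1+1}|$, and these have bounded densities. Thus $|\tilde\epsilon|$ is at least of order $K^{-1/2}$, and the assertion $\tilde\epsilon=O(K^{-1})$ fails.

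\section{DISCUSSION}

The proof locates each curvature in the likelihood. Stopping multiplies the log likelihood by $\tau/N$, and this changes $H_{ab\kappa}$ only by a multiple of the metric. The mean curvature can therefore be removed, while the trace-free part cannot.

We have not needed Theorem 3.3 of KTT, by which stopping turns a totally $e$-umbilic model into an $m$-dimensional exponential family. That statement must be read approximately. In the von Mises--Fisher model its exact form would confine $X_1+\dots+X_\tau$ to a hyperplane, and each partial sum lies in a given hyperplane with probability zero. A local approximate form follows from \eqref{eq:l}. If $K_{ab\kappa}=0$, we can arrange that $\tilde H$, $Q$ and $H^A$ vanish. Each monomial of the cubic $\pi$ has degree at most one in $t$ or in $Y$, so $l(t)$ takes the form $\bar\theta(t)\cdot z(Y)-\bar\psi(t)+O(\delta^2\ell^3)$ with $z(Y)\in\mathbb R^m$.

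The method determines differences of powers, which is what the theorem concerns. It does not give the individual third-order powers. Like the density expansions of KTT, it does not cover lattice observations.

\appendix
\section*{APPENDICES}

\section{Regularity of first-passage rules}

We prove Theorem \ref{thm:reg}. The device of conditioning on the endpoint and looking backwards comes from nonlinear renewal theory (Woodroofe, 1976; Woodroofe and Keener, 1987). For multivariate expansions at linear boundaries, see Keener (2006). The positive constants $C$ and $a$ may change from line to line.

\paragraph{Localization.}
By Chernoff's bound, outside a negligible event we have $|X_n|\le\log^2N$ and $|\bar X_n|\le n^{-1/2}\log^2N$ for $n_0\le n\le2N$. Then $\tau\sim N$, and near time $N$ one step changes $\varepsilon_n=n-b(\bar X_n)$ by $O(\log^2N)$. This proves (R1). It also allows us to modify $\nu$ and $c$ away from $0$ so that their first two derivatives are bounded.

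For a given $n$ write $x=\bar X_n$ and $S_j=\sum_{i=0}^{j-1}(X_{n-i}-x)$. If $n-j\ge N/2$, then
\begin{equation}\label{eq:W}
W_j:=\varepsilon_n-\varepsilon_{n-j}=j+b\Big(x-\frac{S_j}{n-j}\Big)-b(x),\qquad |W_j-j|\le C|S_j| .
\end{equation}
Put $J=\lceil2\ell\rceil$ and
\[
E_n=\Big\{|x|\le\delta\ell,\ \ 0\le\varepsilon_n\le\ell,\ \ \min_{1\le j\le J}W_j>\varepsilon_n\Big\}.
\]
Outside a negligible event, $E_\tau$ occurs, and $W_j>j/2$ whenever $j>J$ and $N/2\le n-j<n\le2N$. Then no other $E_n$ occurs. So the law of $\bar X_\tau$ differs negligibly from $\sum_nP(E_n,\ \bar X_n\in\cdot\,)$. Let $\Psi_n(x)=P(E_n\mid\bar X_n=x)$.

\paragraph{The last observations.}
Let $|x|,|x'|\le\delta\ell$ and $|x-x'|+N^{-1}\le\Delta\le3\delta\ell$. Suppose that $r=n-b(x)$ lies in $[0,\ell]$. Given $\bar X_n=x$, the last $j\le J$ observations have density
\[
\frac{f^x_{n-j}(-S_j)}{f^x_n(0)}\ \prod_{i=0}^{j-1}\frac{dP^x}{dP^{x'}}(X_{n-i})
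\]
relative to independent sampling from $P^{x'}$. By Proposition \ref{prop:LLT}, this density is $1+O(\Delta j^2)$ in $L^2(P^{x'})$. Write
\[
\one\{\min_{j\le J}W_j>r\}=\one\{W_1>r\}-\sum_{j=2}^J\one\{W_j\le r<\min_{i<j}W_i\}.
\]
The $j$th term involves only the last $j$ observations. By \eqref{eq:W} it requires $C|S_1|\ge r-1$ and, for $j\ge2$, also $C|S_j|\ge j-r$. Its $P^{x'}$-probability is therefore at most $Ce^{-2a(j+r)}$. The Cauchy--Schwarz inequality, applied term by term, gives
\begin{equation}\label{eq:Psi}
\Psi_n(x)=P^{x'}(\min_{j\le J}W_j>r)+O(\Delta e^{-ar})=O(e^{-ar}).
\end{equation}

Next we compare $W_j$ with a random walk. Let
\[
S_j'=\sum_{i=0}^{j-1}(X_{n-i}-x'),\qquad W_j'=j-\nabla\log\nu(x')\cdot S_j',\qquad U_j=1+|S_1'|+|S_j'|.
\]
Continue this walk indefinitely under $P^{x'}$, and put $W'=\inf_{j\ge1}W_j'$. Taylor's formula gives $|W_j-W_j'|\le C\Delta(j+r+|S_j'|)^2$ for $j\le J$. If exactly one of the minima of $W_j$ and $W_j'$ over $j\le J$ exceeds $r$, then $r<\max(W_1,W_1')$, and $r$ lies between $W_j$ and $W_j'$ for some $j$. This forces $r+j\le CU_j$, and hence $|r-W_j'|\le C\Delta U_j^2$. Consequently
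\[
|\Psi_n(x)-P^{x'}(W'>r)|\le C\Delta e^{-ar}+\sum_{j\ge1}P^{x'}\big(j\le CU_j,\ |r-W_j'|\le C\Delta U_j^2\big).
\]
The first term absorbs the truncations at $J$ and $\ell$, so this holds for all $r\ge0$. For fixed $x'$ and $\Delta$, the right side is a function of $r$ alone. Its integral is $O(\Delta)$, because $E^{x'}[U_j^2;\,j\le CU_j]$ decays exponentially in $j$.

\paragraph{The stopped density.}
Put
\[
\Pi_N(x)=\sum_n\Psi_n(x),\qquad \Pi^{x'}(z)=\sum_{n\ge z}P^{x'}(W'>n-z).
\]
The first function is bounded, by \eqref{eq:Psi}. The second has period one and mean $E^{x'}W'_+$. This mean is $1$: take expectations in $W'=W_1'+\min(0,W'')$, where $W''$ is distributed as the integrable variable $W'$. If $b(x(z))=z$ for $z$ in a unit interval $\mathcal I$, the preceding bound gives
\begin{equation}\label{eq:period}
\int_{\mathcal I}|\Pi_N(x(z))-\Pi^{x'}(z)|\,dz=O\Big(N^{-1}+\sup_{\mathcal I}|x(z)-x'|\Big).
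\end{equation}

Let $I$ be the Legendre transform of $\psi$. The null density of $\bar X_n$ is $n^de^{-nI(x)}f_n^x(0)$. By Proposition \ref{prop:LLT} and \eqref{eq:Psi}, the density of $\sum_nP(E_n,\bar X_n\in\cdot\,)$ on $|x|\le\delta\ell$ is
\[
q(x)\{\Pi_N(x)+O(N^{-1}+|x|^2)\},\qquad
q(x)=\Big(\frac{K\nu(x)}{2\pi}\Big)^{d/2}|\Sigma(x)|^{-1/2}e^{-K\nu(x)I(x)} .
\]
In terms of the values $w=(y,v)$ of $(Y,V)$, we have $x=\delta w+\delta^2p_2(w)+O(\delta^3(1+|w|^3))$ with $p_2$ an even polynomial. By Taylor's formula, the change of variables turns $q$ into
\[
\varphi(w)\{1+\delta p_1(w)\}+O(\delta^2e^{-|w|^2/4})
\]
with $p_1$ an odd polynomial. This proves the bound in (R2). It remains to show that $\Pi_N$ may be replaced by $1$.

\paragraph{Averaging over a period.}
Under random rounding by $\zeta$, apply the argument for \eqref{eq:period} with $x(z)=x'=x$ and $z=b(x)+\zeta$. It shows that the average of $\Pi_N(x)$ over $\zeta$ is $1+O(N^{-1})$. This gives (R2) and (R3).

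Now consider a rule without rounding, with $\sigma\ne0$. On the cylinders $|y|=r$ with $r\to c_0$, the function $\delta(b-N)$ converges locally in $C^1$ to $c_0\sigma_a\omega^a+\sigma_\kappa v^\kappa$. Since $m\ge2$, this limit has nonzero gradient outside a closed null set. Near any other point, $b$ can serve as one coordinate on the cylinder. A unit interval of $b$ has length $O(\delta)$, and by \eqref{eq:period} the mean of $\Pi_N$ over it is $1+o(1)$. Hence $\Pi_N\to1$ weakly on the cylinder, which proves (R2).

Finally let $\sigma_\kappa\ne0$. In the chart $(u,v)$ replace $v^\kappa$ by $z=b(x)$. Let $\bar q$ be the density $q$ in these coordinates, cut off smoothly between $|x|=\delta\ell/4$ and $|x|=\delta\ell/2$ at negligible cost. Since $\partial_z^ix=O(N^{-i})$,
\[
\int(1+|x|/\delta)\,|\partial_z^i\bar q|=O(\delta^i),\qquad i=0,1,2,
\]
where the integral is over all coordinates. As $Y$ depends on $u$ alone, (R3) follows if $\int\bar q\,(\Pi_N-1)\,dz$ is $O(\delta^2)$ in $L^1$ of the other coordinates.

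Split $\Pi_N-1=(\Pi^0-1)+(\Pi_N-\Pi^0)$. The first part is periodic with mean zero, and two integrations by parts show that it contributes $O(\delta^2)$. On each unit interval, the second part has integral $O(N^{-1})$, by \eqref{eq:period} with $x'$ on the curve $x(z)$. It has $L^1$ norm $O(N^{-1}+|x|)$ there, by \eqref{eq:period} with $x'=0$. Its contribution is therefore at most
\[
C\int\{N^{-1}\bar q+(N^{-1}+|x|)\,|\partial_z\bar q|\}=O(\delta^2).
\]
This proves (R3). \qed

\section{Comparison of the coefficients}

Proposition 4.2 of KTT expresses the loss coefficients through integrals of
\[
Z^{(l)}(r)=\chi_m(r)\big\langle(t^1/s)^l\,e^{rt^1-s^2/2}\big\rangle .
\]
Here $Z^{(0)}=\Lambda\chi_m$ and $sZ^{(1)}=\Lambda'\chi_m$. Integration by parts on the sphere gives
\[
sr(Z^{(0)}-Z^{(2)})=(m-1)Z^{(1)},\qquad sr(Z^{(1)}-Z^{(3)})=mZ^{(2)}-Z^{(0)},
\]
and hence $\partial_rZ^{(1)}=sZ^{(0)}-rZ^{(1)}$. Read the undefined symbol $k$ in their $f_{1m}$ as $m$. Their integrands $f_{0m},\dots,f_{4m}$ are then $1,\ m,\ -1,\ 2m,\ -2$ times $\partial_r(sZ^{(1)})$. Marking the printed coefficients by a circle, we obtain
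\[
\xi_{0m}^\circ=\xi_{0m},\qquad
\xi_{1m}^\circ=\xi_{1m}-\frac{(m-2)\,\xi}{2m(m+2)},\qquad
\xi_{2m}^\circ=\xi_{2m}+\frac{(m-1)(m-2)\,\xi}{2m(m+2)},
\]
and $\xi_{im}^\circ K_{im}^\circ=\xi_{im}K_{im}$ for $i=1,2$. The two sets of coefficients coincide for $m=2$, the dimension of all the simulations in KTT. For $m\ge3$ the terms containing $m-2$ must be deleted. As an independent check, they would make $\xi_{1m}^\circ$, and with it a power loss, negative whenever $2c_0^2<m-2$.

\end{document}
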